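# The Best a Trending Page Can Do: Tight Distortion Bounds for Honest Post Voting on a Shared Feed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Steemit due to Kiayias, Livshits, Monteoliva Mosteiro and Thyfronitis Litos, all players read the same list of $M$ posts. In each of $R$ rounds, an honest player votes for her favourite among the first $k$ posts she has not yet voted for. She takes the earliest in case of a tie, and the weight of her vote states how much she likes the post. We ask how good the final top post can be when the list may be reordered between rounds by any rule. For $R\le M$, $k\le M/2$ and at least $M$ players, we determine the optimal worst-case approximation ratio up to a constant factor. With $L=M/R$, the optimum over randomized rules is

$$\Theta\left(\max\left\{\frac Lk,\ \sqrt{\frac{L}{\ln (eL)}},\ \frac{k}{R+\ln k}\right\}\right).$$

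Hence more attention helps at first and eventually hurts. When $L\to\infty$ and the outer terms are negligible compared with the middle one, the optimum is $(1+o(1))\sqrt{L/(2\ln L)}$. For deterministic rules it is $\Theta(L)$ if $Rk\ge M$ and infinite otherwise.

## 1 Introduction

A trending page has two jobs. It shows the posts that a community values, and it decides which posts the community gets to evaluate next. Users read only the top of the page and vote for a small part of what they read, so the order of the page limits what a platform can learn.

Kiayias et al. [1] formalized this process as a *post-voting system* and analysed the system used by Steemit. They found when it sorts the posts exactly. With the platform's parameters and equal stakes, exact sorting is guaranteed for up to 70 posts. On longer lists even the top post can be wrong.

This leaves open how much of the loss is unavoidable. Steemit orders its page by accumulated score, but a platform could use any other order. We therefore keep the honest voter of [1], give her fewer votes than there are posts, and optimize over all ways of ordering the page.

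There are two obstacles. If the attention span is short, the best post may never be read. If it is long, the best post may be read by everybody and receive almost no votes, because each reader finds something that she personally likes slightly more.

**Our Contributions.** We call an ordering rule a *feed*. Its *distortion* is the worst-case ratio between the total likability of the best post and the expected total likability of the final top post. We assume honest players who break ties by list order, one common list per round, $R\le M$ rounds, attention span $k\le M/2$ and $N\ge M$ players. Writing $L=M/R$, we prove the following.

i) We determine the optimal distortion of randomized feeds up to an absolute constant throughout this range. It is not monotone in $k$, and its minimum over $k$ is $\Theta(\sqrt{L/\ln(eL)})$.

ii) We find the leading constant when $L\to\infty$ and $\sqrt{L\ln L}\ll k\ll R\sqrt{L/\ln L}$. The optimal distortion is then $(1+o(1))\sqrt{L/(2\ln L)}$.

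iii) We show that the best deterministic feed has distortion $\Theta(L)$ if $Rk\ge M$, and infinite distortion otherwise.

## 2 Related Work

The closest work is [1], from which we take likabilities, ideal scores, the attention span and the honest vote. That model builds on earlier studies of crowdsourced curation and user-generated content [2,3]. The theorem of [1] concerns exact convergence of one system, whereas our bounds concern approximation by every feed. The observation that an unread post can defeat curation already appears in its proof.

Distortion was introduced by Procaccia and Rosenschein [4]. For $M$ alternatives and utilities normalized to sum to one, the optimal randomized distortion is $\Theta(\sqrt M)$ given full rankings [5,6]. It is $\Theta(\max\{\sqrt M,M/t\})$ given the top $t$ choices [7]. We borrow two ideas from Boutilier et al. [5]: hiding a widely liked alternative behind private favourites, and mixing a rule with a uniformly random choice.

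Amanatidis et al. [8] supplement full rankings with queries for individual values. In that model, $O(\log M)$ queries per voter are now known to give distortion $1+\varepsilon$ [9]. Bhaskar, Kumar and Pyne [10] obtain distortion $1+\varepsilon$ without rankings, for large electorates with normalized utilities. These mechanisms choose which voter evaluates which alternative. A feed cannot do so, since everybody receives the same list and each voter chooses which value to reveal. A feed also receives no rankings, and likabilities are not normalized. The results above therefore do not settle our question.

Our upper bounds use the exponential steepness inequality from percolation theory, due to Grimmett and Piza [11]. We include its short derivation from Harris's inequality [12].

## 3 Model

We use the following notation:

- $[n]=\{1,\dots,n\}$ and $H_n=1+\frac12+\dots+\frac1n$.
- There are $N$ players, $M$ posts and $R$ rounds. The attention span is $k$, and $L=M/R$.

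### 3.1 Post list

**Definition 1 (Likability and ideal score [1]).** A post $y$ has a likability $l_i(y)\in[0,1]$ for each player $i\in[N]$. Its ideal score is $\mathrm{idealSc}(y)=\sum_i l_i(y)$.

An *instance* specifies the likabilities of $M$ posts, not all zero. Posts are distinguishable even if their likabilities coincide. A *list* is an ordering of all the posts.

### 3.2 Post voting system

**Definition 2 (Honest vote [1]).** Given a list, the *window* of player $i$ consists of the first $k$ posts she has not yet voted for, or all such posts if fewer remain. She votes for the post $y$ in her window that maximizes $l_i(y)$, taking the earliest in case of a tie. The *weight* of the vote is $l_i(y)$.

**Definition 3 (Feed).** In each round a feed publishes one list, and every player casts one honest vote. The list may depend on the parameters, on the feed's random coins and on all earlier votes, including their weights and who cast them. The feed has no other access to the likabilities. After round $R$ it outputs a *top post*.

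A feed may finish early and ignore the remaining rounds.

**Definition 4 (Distortion).** The distortion of a feed is the supremum over instances of

$$\frac{\max_y \mathrm{idealSc}(y)}{\mathbb E[\mathrm{idealSc}(\text{top post})]}.$$

Its infimum over all feeds is $D_{\mathrm{rand}}$. Its infimum over deterministic feeds is $D_{\mathrm{det}}$.

*Remark 1.* For $R\le M$, the Steemit system of [1] is a deterministic feed. An example in [1, Appendix A] shows that its distortion is infinite when $k+R\le M$. Voting Power affects only how votes are tallied, so our lower bounds apply under every Voting Power rule.

Our randomized feeds rest on a procedure called SCAN, which imitates a shorter attention span $w\le k$. SCAN first keeps random *batches* of posts at the top of the list until every player has voted for her favourites in them. It then shows a fresh random *block* of $w$ posts in each round, followed by two old batches. Each player skips the posts she has already voted for. The rest of her window is thus filled with posts that she herself passed over, although the list is the same for everybody. The procedures are given in Appendix B.

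**Theorem 1.** *Let $1\le R\le M$, $1\le k\le M/2$ and $N\ge M$, and put*

$$\Delta=\max\left\{\frac Lk,\ \sqrt{\frac{L}{\ln (eL)}},\ \frac{k}{R+\ln k}\right\}.$$

1. *If $Rk<M$, then $D_{\mathrm{det}}=\infty$. Otherwise $L-1\le D_{\mathrm{det}}\le 19L$.*
2. *There are absolute constants $c,C>0$ such that $c\Delta\le D_{\mathrm{rand}}\le C\Delta$.*
3. *Consider any sequence of such parameters along which $L\to\infty$, $k/\sqrt{L\ln L}\to\infty$ and $k=o(R\sqrt{L/\ln L})$. Then*
$$D_{\mathrm{rand}}=(1+o(1))\sqrt{\frac{L}{2\ln L}}.$$

*The upper bounds hold for every $N\ge1$.*

*Proof Sketch.* For the main lower bound, split the players into $n$ groups and let each post be liked by one random group. One hidden post is also liked, slightly less, by everybody else. That post stands out only in the window of a group that sees none of its own posts. Because the list is shared, a coupon collector argument limits the expected number of posts tested in this way to $RnH_n$. The feed therefore secures at most about a fraction $1/n+nH_n/L$ of the optimum, and we optimize over $n$.

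For the upper bounds, suppose that supporters of the best post typically like a fraction $p$ of all posts at least as much. An average post then already has about a fraction $p$ of the optimal score. If $p$ is small, we use blocks of slightly fewer than $\ln(1/p)/p$ posts. A coupon collector bound with capacities shows that a block containing the best post is likely to produce a high score. Either that score belongs to the best post, or other good posts are easy to find. For the sharp constant, the feed draws the block size from a distribution fitted to an initial survey. $\square$

The complete proof is in Appendix A.

*Remark 2.* Take $R=\lfloor\sqrt M\rfloor$. Then $D_{\mathrm{rand}}=\Theta(\sqrt M)$ both at $k=1$ and at $k=\lfloor M/2\rfloor$. For $k=\lfloor M^a\rfloor$ with any fixed $a\in(1/4,3/4)$, it equals $(1+o(1))M^{1/4}/\sqrt{\ln M}$.

By [1], a week on Steem has room for 70 full-weight votes at full Voting Power. For that budget, Statement 1 and inequality (2) below with $n=18$ give concrete bounds.

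**Corollary 1.** *Let $R=70$, $M=10^5$ and $N\ge M$. For every $k\le M/2$, every feed has distortion above $10$, and every deterministic feed has distortion above $1427$.*

## 4 Summary and Future Work

For honest players and the parameters of Theorem 1, we have determined how well a shared page can select its top post. A deterministic page loses a factor of order at least $M/R$. With a suitable attention span, randomization reduces the loss to slightly below the square root of that factor. The middle term of $\Delta$ is a cost of sharing the list: its lower bound holds even if the feed may choose the attention span afresh in each round.

Our lower bounds use the rule that ties go to the earliest post, and we have not studied other tie-breaking rules. We also leave open the quality of the first $t>1$ positions, feeds that reorder the list after every single vote, and the effect of selfish players.

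## Appendix A: Proof of Theorem 1

Each lower bound is built for some number $n\le M$ of players. To pass to $N$ players, take $\lfloor N/n\rfloor$ copies of each and give the remaining players likability zero for every post. The additional votes carry no information, and ratios of ideal scores are unchanged.

In the upper bounds, $x$ is a best post. Likabilities and scores are measured in units in which $\mathrm{idealSc}(x)=1$. The *mass* of player $i$ is $v_i=l_i(x)$, so the masses sum to 1. A *rival* for $i$ is a post $y\ne x$ with $l_i(y)\ge v_i$.

Every score $\mathrm{sc}(y)$ used below is a sum of weights of votes for $y$. Hence $\mathrm{sc}(y)\le\mathrm{idealSc}(y)$.

### A.1 Statement 1

**Lemma 1.** *Suppose the list stays fixed for $s$ rounds, and a player starts with at least $k+s-1$ unvoted posts. Let $Q$ be the first $k+s-1$ of them. Her windows in these rounds lie in $Q$. She likes each of the $s$ posts she votes for at least as much as each of the other $k-1$ posts of $Q$.*

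*Proof.* The case $k=1$ is immediate. Otherwise, each window after the first consists of the $k-1$ posts just passed over and the next post of $Q$. She removes a best post from the window, so the largest likability among the passed-over posts never increases. The weight of each vote is at least the value of this maximum just after the vote, and hence at least its final value. $\square$

**The case $Rk<M$.** Give every post likability $\varepsilon$ for every player. All players have the same windows, so some post $y$ is never in a window. If the feed outputs $y$, lower its likabilities to 0. Otherwise raise them to 1. The execution is unchanged, so the distortion is at least $1/\varepsilon$ for every $\varepsilon\in(0,1)$.

**Lower bound.** Let $n=\lfloor(M-1)/R\rfloor\ge L-1$. We may assume $n\ge1$. We answer for $n$ players one at a time, starting with all posts unowned. If a player's window contains an unowned post, she becomes the owner of the first such post and votes for it with weight 1. Otherwise she votes for the first post of her window with weight 0. At most $nR<M$ posts become owned.

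An owned post has likability 1 for its owner and 0 for the others. If the output is unowned, give all unowned posts likability 0 for everybody. If it is owned, give all unowned posts likability 1 for everybody.

Both instances agree with all the votes. Indeed, a player has already voted for every post she owns, so any post in her window that is owned at that time has likability 0 for her. The ratio is infinite in the first instance and equals $n$ in the second.

**Upper bound.** Let $Rk\ge M$. If $k=1$, then $R=M$ and the feed learns every likability. For $k\ge2$, put

$$s=\min\left\{\lfloor k/2\rfloor,\ \left\lfloor R/\lceil M/k\rceil\right\rfloor\right\}\ge \frac{k}{4L},\qquad K=k+s-1\le \frac{3k}2 .$$

Cut the initial list into batches of $K$ posts, the last possibly shorter. Show each batch in turn at the top for $s$ rounds, followed by the other posts in their initial order. This takes at most $R$ rounds. Score each post by the total weight it receives, and output a post of highest score.

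Consider the phase that shows the batch of $x$. For every player, the set $Q$ of Lemma 1 exists and contains $x$. Moreover, all these sets lie in a common set $U$ of at most $3K$ posts:

- If the batch is full, $Q$ is the batch itself.
- If it is short and there are at least two full batches, the first two still contain $2(k-1)\ge K$ unvoted posts for each player.
- If it is short and there is only one full batch, then $M<2K$ and each player has $M-s\ge K$ unvoted posts.

Player $i$ either votes for $x$ or casts $s$ votes of weight at least $v_i$ in $U$. Therefore

$$1\le \mathrm{sc}(x)+\frac1s\sum_{y\in U}\mathrm{sc}(y)\le\left(1+\frac{3K}{s}\right)\max_y\mathrm{sc}(y)\le19L\max_y\mathrm{sc}(y).$$

This proves Statement 1.

### A.2 Statements 2 and 3: lower bounds

We use random instances in which the optimal ideal score is constant. It therefore suffices to bound the expected ideal score of the top post for each fixed value of the feed's coins.

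**The first term.** Let a uniformly random post $x$ have likability 1 for everybody, and let all other likabilities be 0. Until $x$ enters a window, the execution agrees with the one in which every likability is 0. That execution puts at most $Rk$ posts in windows and outputs one post. So $x$ is output with probability at most $(Rk+1)/M$, and $D_{\mathrm{rand}}\ge L/(2k)$.

**A planted instance.** Take $n\le M$ players and give each post an independent, uniformly random *owner*. In the *base instance*, a post has likability 1 for its owner and 0 for the others. In the *planted instance*, an independent, uniformly random post $x$ instead has likability $\theta\in(0,1)$ for its non-owners.

Call a player *idle* in a round if her window contains no post that she owns. Let $X$ be the set of posts that appear in the window of an idle player during the base execution.

A player who is not idle votes for the first post she owns in her window, in both instances. Hence the two executions coincide if $x\notin X$. The base execution is independent of $x$, so the planted execution outputs $x$ with probability at most $(\mathbb E|X|+1)/M$.

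The post $x$ has ideal score $1+(n-1)\theta$, and every other post has ideal score 1. Letting $\theta\to1$ gives

$$\frac1{D_{\mathrm{rand}}}\le\frac1n+\frac{\mathbb E|X|+1}{M}.\tag{1}$$

**The second term.** We reveal the owners gradually during the base execution. In each round, go down the published list and *open* the unopened posts one at a time, revealing their owners. Stop when every player owns a post opened in this round, or when the list ends.

We claim that the opened posts determine all the votes of the round, and that they include every post voted for and every window of an idle player. This is clear if all posts are open. Otherwise, by induction, each player owns a newly opened post that she has not voted for, and every post above it is open. Hence the first unvoted post that she owns is known, and everything above it is open. If this post lies in her window, she votes for it. If not, she is idle, her whole window lies above it, and she votes for the first post of the window. This proves the claim.

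Each list thus depends only on revealed owners, so the owners of unopened posts remain independent and uniform. By the coupon collector formula, a round opens at most $nH_n$ posts in expectation. Thus $\mathbb E|X|\le RnH_n$, and (1) gives

$$\frac1{D_{\mathrm{rand}}}\le\frac1n+\frac{nH_n}{L}+\frac1M.\tag{2}$$

The length of the windows played no role in this argument.

Take $n=\lceil\sqrt{L/\ln(eL)}\rceil$. Then $H_n\le2\ln(eL)$, so (2) gives $D_{\mathrm{rand}}\ge\frac16\sqrt{L/\ln(eL)}$.

For $L\to\infty$, take $n=\lceil\sqrt{2L/\ln L}\rceil$ instead. Then $H_n=(\frac12+o(1))\ln L$, and the right side of (2) is $(1+o(1))\sqrt{2\ln L/L}$. This is the lower bound of Statement 3.

**The third term.** Let $n=\lfloor k/(20(R+\ln k))\rfloor$, and suppose $n\ge1$. Then $R\le k\le M/2$, so every window has $k$ posts.

Simulate the base execution by questions "does $i$ own $y$?". In each round, take the players in turn and question each about her window, in order, until the first positive answer. These answers determine the votes.

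Call a question *fresh* if it has not been asked before and no question about $y$ has yet been answered positively. Given the earlier answers, the owner of such a post is uniform among the players not yet ruled out. So a fresh question is answered positively with conditional probability at least $1/n$.

At most $nR$ posts ever receive a positive answer. A player who is idle in some round has therefore been asked at least $k-nR$ fresh questions by the end of her turn. Fewer than $R$ of them were answered positively. The probability of this is at most $\Pr[\mathrm{Bin}(k-nR,1/n)<R]$.

This binomial has mean $\mu\ge19R+20\ln k$. By the Chernoff bound, the probability is at most $e^{-\mu/8}\le k^{-2}$. Hence $\Pr[X\neq\emptyset]\le n/k^2\le1/n$, and (1) gives $D_{\mathrm{rand}}\ge n/3$.

Since $D_{\mathrm{rand}}\ge1$ always, we obtain for every $n\ge 0$ that

$$D_{\mathrm{rand}}\ge \frac{n+1}4\ge \frac{k}{80(R+\ln k)}.$$

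### A.3 Analysis of SCAN

We begin with a coupon collector bound with capacities. Let $Y$ be a set of $m$ posts with $x\notin Y$. Consider a set of players of total mass $V$, each with at most $d$ rivals in $Y$, and let $\tau>0$.

Call $B\subseteq Y$ *absorbing* if each of these players can be assigned either to $x$ or to one of her rivals in $B$, so that no post receives mass greater than $\tau$.

**Lemma 2.** *Let $0\le b<m$ and $\eta>0$. A uniformly random $b$-subset of $Y$ is absorbing with probability at most*

$$2\,(1+\eta)^{\,1-(V/\tau)(1-b/m)^{(1+\eta)d}}.$$

*Proof.* The family $\mathcal F$ of absorbing sets is closed under taking supersets. We may assume that it is nonempty. If $\emptyset\in\mathcal F$, then $V\le\tau$ and the bound is trivial. We may therefore also assume $b\ge1$.

Let $\delta(B)$ be the least number of posts whose addition makes $B$ absorbing. Players with no rival in $B$ must be assigned to $x$ or to an added post, so their total mass is at most $\tau(\delta(B)+1)$.

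Let $\Pr_t$ be the law under which $B$ contains each post of $Y$ independently with probability $q=1-e^{-t}$. Each player has no rival in $B$ with probability at least $e^{-td}$. Thus

$$\mathbb E_t[\delta]\ge (V/\tau)e^{-td}-1.\tag{3}$$

The next step is the argument of [11]. Harris's inequality [12] states that nondecreasing functions of independent bits have nonnegative covariance. Both $|B|+\delta(B)$ and $\mathbf 1_{\mathcal F}$ are nondecreasing, and $\delta\cdot\mathbf 1_{\mathcal F}=0$. Using $q\le t$, we get

$$\frac{\mathrm d}{\mathrm dt}\Pr\nolimits_t[\mathcal F]=\frac{\mathrm{Cov}_t(|B|,\mathbf 1_{\mathcal F})}{q}\ge-\frac{\mathrm{Cov}_t(\delta,\mathbf 1_{\mathcal F})}{q}\ge\frac{\mathbb E_t[\delta]\,\Pr_t[\mathcal F]}{t}.$$

Define $t_0$ by $e^{-t_0}=1-b/m$. Divide by $\Pr_t[\mathcal F]$, integrate from $t_0$ to $(1+\eta)t_0$, and apply (3). This gives

$$-\ln\Pr\nolimits_{t_0}[\mathcal F]\ge\left((V/\tau)e^{-(1+\eta)t_0d}-1\right)\ln(1+\eta).$$

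Under $\Pr_{t_0}$, the size $|B|$ is binomial with mean $b$. An integer mean of a binomial distribution is also a median [13], so $|B|\ge b$ with probability at least $1/2$. The probability that a uniform set of a given size is absorbing is nondecreasing in the size. The probability at size $b$ is therefore at most $2\Pr_{t_0}[\mathcal F]$. $\square$

We now use the notation of Algorithm 1 in Appendix B. A player's *favourite* in a block is the earliest of the posts she likes most in it.

**Lemma 3.** *In SCAN, the score of a block post $y$ is the sum of $l_i(y)$ over the players $i$ whose favourite in that block is $y$ and for whom $l_i(y)\ge u_i$. The thresholds $u_i$ depend only on the two batches of the epoch.*

*Proof.* If $s=0$, every window is the current block and the claim is immediate. Let $s\ge1$.

By Lemma 1, each player enters an epoch with $2(k-1)$ unvoted posts in its two batches. All of them have likability at most $u_i$ for her. An epoch has at most $k$ rounds, so at least $k-1\ge k-w$ of these posts remain unvoted before each round.

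By induction, her window always consists of the whole current block followed by $k-w$ of these posts. Ties go to the earlier post, so she votes for her favourite in the block whenever its likability is at least $u_i$. Otherwise her vote does not count towards any score. $\square$

**Lemma 4.** *Run SCAN$(s,w,T)$ with admissible parameters on $M'$ posts that include $x$. Let $I$ be a set of players of total mass $V>0$, each with at most $d$ rivals. For $\tau,\eta>0$, let $\alpha$ be the probability that some score exceeds $\tau/2$, and put*

$$\beta_1=\frac{4Kd}{sZ},\qquad \beta_2=2\,(1+\eta)^{\,1-\frac{V}{2\tau}e^{-(1+\eta)dw/Z}},$$

*with $\beta_1=0$ if $s=0$. Then $x$ is the only post with score above $\tau$ with probability at least*

$$\frac{Tw}{M'}\,(1-2\alpha-\beta_1-\beta_2).$$

*Proof.* Condition on $x$ occupying any given one of the $Tw$ block positions. It suffices to bound the probabilities of two bad events.

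*No post in the block of $x$ scores above $\tau$.* Call $i\in I$ *clean* if $u_i\le v_i$ in the epoch of this block. If $s=0$, everybody in $I$ is clean. Otherwise, a player who is not clean has at least $s$ rivals in one of the epoch's two batches.

A batch contains at most $Kd/(M'-1)\le Kd/Z$ of her rivals in expectation. By Markov's inequality, she fails to be clean with probability at most $2Kd/(sZ)$. By Markov's inequality again, the clean players have mass at least $V/2$ except with probability $\beta_1$.

Condition on two batches for which this holds, and let $Y$ consist of the posts other than $x$ outside them. If $s=0$, let $Y$ consist of all posts other than $x$. The rest of the block is a uniform $(w-1)$-subset of $Y$. Since $|Y|\ge Z+w-1$, we have $1-(w-1)/|Y|\ge e^{-w/Z}$.

Assign each clean player $i$ to her favourite in the block. This is $x$ or one of her rivals, and by Lemma 3 she contributes at least $v_i$ to its score. So if no score in the block exceeds $\tau$, the rest of the block is absorbing for the clean players. By Lemma 2, this has probability at most $\beta_2$.

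*Some post $y\ne x$ scores above $\tau$.* Exchange $x$ with a uniformly random reserve post $z$. The result is a uniform permutation conditioned on $x$ lying in the reserve. The thresholds are unchanged.

By Lemma 3, the scores in the other blocks are also unchanged. Suppose $y$ is in the block of $x$. A player who contributed to $y$ either still does so, or now contributes at least as much to $z$. In every case, some score exceeds $\tau/2$ after the exchange.

Without conditioning, $x$ lies in the reserve with probability $Z/M'\ge1/2$. The second bad event therefore has probability at most $2\alpha$. $\square$

### A.4 Statement 2: upper bound

**Lemma 5.** *Suppose $(s,w,T)$ is admissible for $M$ posts and SCAN takes at most $R$ rounds. Let*

$$g=\min\left\{\frac{Tw}M,\ \frac{\ln(ew)}w,\ \frac sK\right\},$$

*omitting the last term if $s=0$. Then $D_{\mathrm{rand}}\le1024/g$.*

*Proof.* With probability $1/2$, output a uniformly random post. Otherwise run SCAN and output a post of highest score. We show that one of the two branches yields expected ideal score at least $g/512$.

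Let $d\ge0$ be the least integer such that the players with at most $d$ rivals have mass at least $1/2$. The players with at least $d$ rivals then also have mass at least $1/2$. Hence the ideal scores of all posts sum to at least $d/2$. If $d\ge gM/32$, a random post yields at least $g/64$.

Otherwise apply Lemma 4 with $V\ge1/2$, $\eta=1$ and $\tau=g/32$. Since $Z\ge M/2$, we have $\beta_1\le1/4$ and

$$e^{-2dw/Z}\ge e^{-gw/8}\ge(ew)^{-1/8}\ge g/2.$$

The last step uses $\ln(ew)/w\le2(ew)^{-1/2}$. It follows that $\beta_2\le2\cdot2^{1-4}=1/4$.

If $\alpha\ge1/8$, SCAN yields at least $\alpha\tau/2\ge g/512$. If $\alpha<1/8$, it selects $x$ with probability at least $g/4$. $\square$

It remains to choose the parameters. Let $w^*=\sqrt{L\ln(eL)}$. Then $\sqrt L\le w^*\le L$, and the middle term of $\Delta$ is $L/w^*\ge1$. The function $\ln(ew)/w$ decreases for $w\ge1$, so

$$\frac{\ln(ew)}{w}\ge\frac{\ln(eL)}{2w^*}=\frac{w^*}{2L}\ge\frac1{2\Delta}\qquad\text{for }1\le w\le w^*.\tag{4}$$

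**Case A: $k\le\max\{w^*,100\}$ or $R\le100\ln(ek)$.** Take $s=0$, $w=k$ and $T=\min\{R,\lfloor M/(2k)\rfloor\}$. These parameters are admissible, and $Tw/M\ge\min\{k/L,1/4\}\ge1/(4\Delta)$.

We also have $\ln(ek)/k=\Omega(1/\Delta)$. This follows from (4) if $k\le w^*$, from $\Delta\ge1$ if $k\le100$, and from $R+\ln k\le101\ln(ek)$ otherwise. Lemma 5 gives $D_{\mathrm{rand}}=O(\Delta)$.

Outside Case A we have $k>\max\{w^*,100\}$, $R>100$ and $k/R\le2\Delta$.

**Case B: Case A fails, and $L\le100$ or $k\ge M/100$.** Then $Rk\ge M$ and $L\le200\Delta$. The deterministic feed of Statement 1 suffices.

**Case C: Cases A and B fail.** Now $R,k<M/100$. Take

$$s=\lfloor\min\{R,k\}/8\rfloor,\qquad w=\lfloor w^*\rfloor,\qquad T=\lfloor R/4\rfloor.$$

Then $J\le R/(2k)+2$ and $K\le2k$. SCAN takes at most $R/16+R/4+R/4\le R$ rounds. Its batches and blocks contain at most $R+4k+M/4\le M/2$ posts, so the parameters are admissible.

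Finally, $Tw/M=\Omega(w^*/L)$ and $s/K=\Omega(\min\{R/k,1\})$. Together with (4), this gives $g=\Omega(1/\Delta)$. Lemma 5 completes the proof of Statement 2.

### A.5 Statement 3: upper bound

Fix $\eta\in(0,1/20)$ and consider Algorithm 2, in which $\lambda=\frac12\ln L$ and $\gamma=\sqrt{\lambda/L}$. Implied constants may depend on $\eta$, and all inequalities are asserted sufficiently far along the sequence. The hypotheses say that

$$\lambda\to\infty,\qquad \gamma k/\lambda\to\infty,\qquad \gamma k=o(R).$$

**The feed is well defined.** The hypotheses give $R\to\infty$, $R=o(M)$, $k=o(M)$, $s=o(\min\{R,k\})$ and $K=(1+o(1))k$. The number of rounds is at most $s+Js+T=(1-\eta+o(1))R\le R$.

Uniformly in $j$, we have $p_j=\Theta(\gamma)$ and $w_j=\Theta(\lambda/\gamma)$. Thus $w_j\to\infty$, $w_j\le k$ and $Tw_j/M=O(\gamma)$. Also $JK=O(R+k)$. Hence $Z=(1-o(1))M$, and every call to SCAN is admissible.

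We next check that the $f_j$ are probabilities. They are nonnegative because $h_0\ge h_1\ge\dots\ge h_{s+1}$. If $S_j>0$, the inequality of arithmetic and geometric means gives $G\le A/S_j+G^2S_j/(4A)$, so $h_j\le G^2S_j/(4A)$. Consequently $\frac1K\sum_{j=1}^sh_j\le G^2/4$. Summation by parts yields

$$\sum_{j=0}^s(h_j-h_{j+1})p_j=\frac1K\sum_{j=1}^sh_j+\eta\gamma G\le\gamma^2\left((1-4\eta)^2+2\eta\right).$$

Moreover, uniformly in $j$,

$$\frac{M}{Tw_j}=\frac{(1+o(1))\,p_j}{(1-\eta)(1-3\eta)\gamma^2}.$$

Therefore

$$\sum_{j=0}^sf_j\le(1+o(1))\,\frac{1-6\eta+16\eta^2}{1-4\eta+3\eta^2}<1.$$

**The survey.** Let $d\ge 0$ be the least integer such that the players with at most $d$ rivals have mass at least $\eta$. The players with at least $d$ rivals then have mass at least $1-\eta$. Put $p=d/M$ and

$$j^*=\begin{cases}0&\text{if }p\le\eta\gamma,\\ \min\{s,\lfloor(1-\eta)pK\rfloor\}&\text{otherwise.}\end{cases}$$

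Call the survey *typical* if $x\notin B_0$ and either $j^*=0$ or $S_{j^*}\ge1-2\eta$. We claim that the survey is typical with probability $1-o(1)$.

First, $x\in B_0$ has probability $K/M=o(1)$. Now let $p>\eta\gamma$, and consider a player with at least $d$ rivals. The number of her rivals in $B_0$ is hypergeometric, with mean at least $pK$ and variance at most its mean. By Chebyshev's inequality, it is below $j^*$ with probability at most $1/(\eta^2pK)=o(1)$.

By Markov's inequality, with probability $1-o(1)$ the players for whom this happens have mass at most $\eta$. By Lemma 1, a player $i$ with at least $j^*$ rivals in $B_0$ contributes at least $v_i$ to $S_{j^*}$. This proves the claim.

**The scan.** Fix a typical survey. We show that the conditional expected ideal score of the top post is at least $(1-16\eta)G$.

The average score in $B_0$ is $A$, so the top post always has ideal score at least $A$. If some score in $B_0$ is at least $G$, we are done. Assume that all of them are below $G$. In particular, $A<G$.

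This forces $p<3\gamma$. Otherwise we would have $j^*/K\ge2\gamma$, and hence

$$A\ge j^*S_{j^*}/K\ge2\gamma(1-2\eta)\ge G.$$

It follows that $j^*<s$. Since $\eta\gamma K\ge1$, the definition of $j^*$ gives $p_{j^*}\ge(1-\eta)p$ in both of its cases. For every level $j\ge j^*$ we obtain

$$p\,w_j\le\frac{1-3\eta}{1-\eta}\,\lambda\le(1-2\eta)\lambda.$$

Condition on such a level, and apply Lemma 4 with $V\ge\eta$ and $\tau=e^{-(1-\eta/2)\lambda}$. From $p<3\gamma$ we get $\beta_1\le12\eta+o(1)$. Since $(1+\eta)(1-2\eta)<1-\eta$, we also have

$$e^{-(1+\eta)dw_j/Z}\ge e^{-(1-\eta)\lambda}=\tau e^{\eta\lambda/2},$$

so $\beta_2=o(1)$. Note also that $\tau/\gamma=e^{\eta\lambda/2}/\sqrt\lambda\to\infty$. There are two cases.

- If $\alpha\ge\eta$, the expected ideal score is at least $\eta\tau/2$. This exceeds $A+Tw_j/M$, which is $O(\gamma)$.
- If $\alpha<\eta$, then with probability at least $(1-15\eta)Tw_j/M$ the post $x$ is the only scanned post with score above $\tau$. It is then the top post, because the scores in $B_0$ are below $G<\tau$.

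Since $A=o(1)$, in both cases the expected ideal score at level $j$ is at least $A+(1-16\eta)Tw_j/M$. Averaging over the choice of level gives at least

$$A+(1-16\eta)\sum_{j\ge j^*}f_j\frac{Tw_j}M=A+(1-16\eta)h_{j^*}.$$

If $j^*=0$, then $h_{j^*}=G$. Otherwise $h_{j^*}\ge G-A/(1-2\eta)$, because the survey is typical. In both cases the last display is at least $(1-16\eta)G$.

All the estimates are uniform over instances, so

$$D_{\mathrm{rand}}\le\frac{1+o(1)}{(1-16\eta)(1-4\eta)}\cdot\frac1{2\gamma}.$$

Since $1/(2\gamma)=\sqrt{L/(2\ln L)}$ and $\eta$ can be taken arbitrarily small, Statement 3 follows. $\square$

## Appendix B: Feed procedures

Posts not mentioned in a list are placed at its bottom in any order.

**Algorithm 1: SCAN$(s,w,T)$**, run on $M'$ posts that nobody has voted for.

Put $K=k+s-1$. Put $J=2\lceil T/k\rceil$ if $s\ge1$, and $J=0$ if $s=0$. Let $Z=M'-JK-Tw$. Integers $s\ge0$, $T\ge1$ and $1\le w\le k$ are *admissible* if $Z\ge M'/2$, and $w=k$ whenever $s=0$. The procedure takes $Js+T$ rounds.

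1. Permute the posts uniformly at random. Cut the permutation into $J$ *batches* of $K$ posts, $T$ *blocks* of $w$ posts and a *reserve* of $Z$ posts.
2. Show each batch in turn at the top of a fixed list for $s$ rounds.
3. Group the blocks, in order, into $\lceil T/k\rceil$ *epochs* of at most $k$ blocks. If $s\ge1$, give each epoch two batches of its own.
4. In each epoch, define the *threshold* $u_i$ of player $i$ as follows. Take her smallest vote weight from step 2 in each of the epoch's two batches, and let $u_i$ be the larger of the two. If $s=0$, let $u_i=0$.
5. Show each block for one round at the top of the list, followed by the batches of its epoch.
6. For a block post $y$, let $\mathrm{sc}(y)$ be the total weight of the votes for $y$ whose weight is at least the voter's threshold in that epoch. The other posts of the permutation have score 0.

**Algorithm 2: SURVEYANDSCAN$(\eta)$.**

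Put

$$\lambda=\tfrac12\ln L,\qquad \gamma=\sqrt{\lambda/L},\qquad G=2(1-4\eta)\gamma,$$
$$s=\lceil\gamma k/\eta\rceil,\qquad K=k+s-1,\qquad T=\lfloor(1-\eta)R\rfloor.$$

1. Choose a uniformly random set $B_0$ of $K$ posts, and show it at the top of a fixed list for $s$ rounds. The score of a post in $B_0$ is the total weight it receives.
2. For $j\in[s]$, let $S_j$ be the sum over all players of their $j$-th largest vote weight in step 1. Put $A=(S_1+\dots+S_s)/K$.
3. Put $h_0=G$ and $h_{s+1}=0$. For $j\in[s]$, put $h_j=\max\{0,G-A/S_j\}$ if $S_j>0$, and $h_j=0$ otherwise.
4. For each *level* $j=0,\dots,s$, put
$$p_j=\frac jK+\eta\gamma,\qquad w_j=\left\lfloor\frac{(1-3\eta)\lambda}{p_j}\right\rfloor,\qquad f_j=(h_j-h_{j+1})\frac{M}{Tw_j}.$$
5. Choose level $j$ with probability $f_j$, and run SCAN$(s,w_j,T)$ on the posts outside $B_0$. With the remaining probability, give those posts score 0.
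6. Output a post of highest score.
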